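# Minimax bounds for rare-event estimation with an unknown Gaussian distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for estimating small probabilities normally take the input distribution as known. In practice it is learned from data. Counting occurrences of an event of probability $p$ then takes about $1/p$ samples, and fitting a Gaussian takes a number that grows with the dimension. In this paper, we show that an unbiased estimator built from the sample mean and covariance avoids both costs. For an arbitrary event under an unknown Gaussian in any dimension,
$$\Theta\!\left(\frac{\log^2(1/p)}{\eta}+\frac{\log^2(1/p)\log(1/\delta)}{\eta^2}\right)$$
samples are necessary in the worst case, and sufficient, to estimate $p$ within a factor $e^\eta$ with confidence $1-\delta$. This holds for every $\eta$ up to a constant fraction of $\log(1/p)$. We also find the sharp asymptotic constant in the minimax error. The bounds extend to marginal likelihoods and to posterior sampling with an unknown Gaussian prior.

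## 1 Introduction

Evaluating a learned system often means estimating the probability of a failure that has never been observed. A simulator can tell us whether a given input causes a failure. The probability of failure, however, also depends on how the inputs are distributed.

Rare-event simulation usually assumes that this distribution is given, and it is very often a Gaussian or a discretized Gaussian process (GP) [2, 3]. When its mean and covariance are unknown, we have only $N$ sample inputs, and their dimension $d$ may far exceed $N$. The empirical frequency of the event is typically zero until $N$ is of order $1/p$. The fitted Gaussian is singular, and for any fixed $N$ it can assign constant probability to an arbitrarily rare event (Sec. 5). Since the event can be any measurable set, we cannot assume that it depends on only a few directions.

In this paper, we determine how many samples the problem requires. Our starting point is an idea that Wang, Kim and Kaelbling [1] used for meta Bayesian optimization. They estimate a GP prior from sample functions and then correct the plug-in formulas so that the estimated posterior is exactly unbiased. The error is then governed by the number of observations being conditioned on, and the size of the domain plays no role. We show that this principle holds for conditioning on *any* event, with $K=\log(1/p)$ in place of the number of observations.

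The contributions of this paper are as follows.

1. We prove a dimension-free, two-sided concentration bound for the unbiased estimator. It applies as soon as $N\gtrsim K+\log(1/\delta)$.
2. We prove matching lower bounds for all estimators, including the asymptotic constant.
3. We deduce the sample complexity of posterior sampling with an unknown Gaussian prior, and we extend the subspace sampling theorem of Klartag and Regev [12] to sets of exponentially small measure.

Our results concern the amount of data. They do not bound the number of simulator calls.

## 2 Background and related work

**Rare-event estimation** with a known Gaussian input is a computational problem, usually approached by importance sampling [2, 3]. Reweighting a fixed sample does not solve the statistical problem: the sample size must be roughly exponential in the divergence from the target [4]. Wu and Hilton [5] study empirically how to extrapolate rare outputs of language models from a distribution fitted to activations. Huang, Lam and Liu [6] ask how much input data is needed for large deviations of sums of independent variables. We know of no earlier minimax analysis for general events under an unknown Gaussian. We do not claim that the question was previously posed as a formal conjecture.

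**Unbiased estimation** of normal probabilities goes back to Kolmogorov [7], and to Ghurye and Olkin [8] in several dimensions. Our estimator is this classical one, written in a form that remains meaningful for $N\le d$. Linear recombination of Gaussian fields is also used in geostatistics [9]. Bias reduction for general functionals of a normal model [10] requires smoothness and a dimension smaller than $N$. The bounds in [1] need no such restriction on the dimension. They rely on Schur complements of Wishart matrices and are specific to linear observations.

**Sampling by random subspaces** is the closest earlier mathematics. Building on a lemma of Raz [11], Klartag and Regev [12] considered subsets of a sphere with measure at least $Ce^{-cN^{1/3}}$. They showed that a random $N$-dimensional subspace preserves this measure within 10%, except with probability $Ce^{-cN^{1/3}}$. The trade-off $N\approx K^2\log(1/\delta)$ for constant relative error underlies their theorem and should be credited to them. We cover measures and failure probabilities down to $e^{-cN}$. In this larger range a second error term, $K^2/N$, can dominate. We show that no estimator avoids it, and we obtain the constants of both terms.

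**Martingale proofs** of Gaussian inequalities originate in Neveu's proof of hypercontractivity [13]. Related interpolations appear in [14, 15]. Comets and Neveu [16] expressed the quadratic variation of a partition function through the overlap of two replicas. Our proof combines these ideas with a transformation whose curvature is matched to the largest possible overlap. The lower bound uses the standard device of hiding one anomalous coordinate among many [17].

## 3 Problem formulation and notations

We observe independent samples $X_1,\dots,X_N\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, where $N\ge2$. Both $\mu$ and $\Sigma$ are unknown, and $\Sigma$ may be singular. We are given a Borel function $L:\mathbb R^d\to[0,1]$, fixed independently of the data. The goal is to estimate
$$Z=\mathbb E\,L(X),\qquad X\sim\mathcal N(\mu,\Sigma).$$
If $L$ is an indicator, $Z$ is the probability of an event. If $L$ is a likelihood, $Z$ is the marginal likelihood.

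The *minimax error* $\eta^*(N,K,\delta)$ is the infimum of those $\eta$ for which some estimator $\tilde Z$ satisfies
$$\Pr\big[\,|\log \tilde Z-\log Z|>\eta\,\big]\le\delta$$
for all $d,L,\mu,\Sigma$ with $Z\ge e^{-K}$. The estimator may be randomized and may use $L$, $K$ and $\delta$.

**Notation** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbf 1$ for the all-ones vector. The standard normal upper tail is $\bar\Phi$. For $K\ge1$ we set $r_K=\bar\Phi^{-1}(e^{-K})>0$. Since $r_K^2/K$ is continuous and tends to 2, there is a constant $c_1\in(0,1]$ with $r_K^2\ge c_1K$ for all $K\ge1$. The letters $c,c',C$ denote positive universal constants.

## 4 Recombination and its theoretical guarantees

We combine the samples linearly, using weights that preserve both the mean and the covariance. Let
$$\mathcal U=\Big\{u\in\mathbb R^N:\ \sum_iu_i=1,\ \sum_iu_i^2=1\Big\},\qquad x(u)=\sum_iu_iX_i .$$
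Let $\nu$ be the uniform distribution on $\mathcal U$. It is the law of $\mathbf 1/N+\sqrt{1-1/N}\,\theta$, where $\theta$ is a uniform unit vector in $\mathbf 1^\perp$.

> **Algorithm 1** Recombination
>
> ESTIMATE: return $\hat Z=\int L(x(u))\,\nu(du)$.
>
> SAMPLE: draw $u$ from $L(x(u))\,\nu(du)/\hat Z$ and return $x(u)$. If $\hat Z=0$, return $X_1$.

We bound the error of $\hat Z$ in Sec. 4.1, show that it is optimal in Sec. 4.2, and give two consequences in Sec. 4.3. **All proofs are in the appendix.**

### 4.1 Upper bounds

**Constructing an unbiased estimator** For every fixed $u\in\mathcal U$, the vector $x(u)$ has law exactly $\mathcal N(\mu,\Sigma)$. Hence $\mathbb E\hat Z=Z$.

Given the data, the law of $x(u)$ under $\nu$ depends only on the sample mean $\hat\mu$ and sample covariance $\hat\Sigma$. A draw from the plug-in Gaussian $\mathcal N(\hat\mu,\hat\Sigma)$ is also a linear combination of the samples, but its weight vector has random length. Fixing that length at one is the correction that removes the bias.

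Our main lemma compares the positive and negative moments of $\hat Z$ with those of a log-normal variable with mean $Z$ and log-variance $2\alpha$.

**Lemma 1.** *Let $b\in(0,1]$ and $\alpha=(3+\log(1/b))^2/N$. For every $\lambda\notin[0,1]$ such that $b\le\min\{Z,\,Ze^{(\lambda-1)\alpha}\}$,*
$$\mathbb E\,(b+\hat Z)^\lambda\le\big(b+Ze^{(\lambda-1)\alpha}\big)^\lambda .$$

**Error bounds** The negative moments are the important ones. An unbiased estimator of a small probability can be zero most of the time, and Lemma 1 excludes this even when the relative variance is exponentially large.

**Theorem 2.** *Suppose $Z\ge e^{-K}$. Let $t>0$ and $\varepsilon\in(0,\frac12]$, and set*
$$\kappa=\frac{K+3+\log(1/\varepsilon)}{1-\varepsilon},\qquad \alpha=\frac{\kappa^2}{N}.$$
*If $\kappa/N+2\sqrt{t/N}\le\varepsilon$, then each of the following holds with probability at least $1-e^{-t}$:*
$$\log\frac{\hat Z}{Z}\ge-\alpha-(2+\varepsilon)\sqrt{\alpha t},\qquad\qquad
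\log\frac{\hat Z}{Z}\le\begin{cases}t,&t\le\alpha,\\ -\alpha+(2+\varepsilon)\sqrt{\alpha t},&t>\alpha.\end{cases}$$
*In particular, if $K\ge1$ and $N\ge64(K+t)$, then with probability at least $1-2e^{-t}$,*
$$\Big|\log\frac{\hat Z}{Z}\Big|\le100\,\frac{K^2}{N}+25\,K\sqrt{\frac tN}.\tag{1}$$

The estimator has no tuning parameters, so it attains (1) without knowing $K$ or $t$. The bound does not depend on $d$, on the spectrum of $\Sigma$, or on the regularity of $L$.

### 4.2 Matching lower bounds

**Constructing hard instances** The hard event is that the largest of $M$ independent Gaussian coordinates exceeds a threshold. A small increase in one variance can change this probability greatly while remaining undetectable.

**Lemma 3.** *Let $K\ge1$, and let $q\ge0$ satisfy $\Pr[\chi^2_N\le N-2\sqrt{Nq}\,]>12\delta$. For any integer $M\ge1$, with $s=\sqrt q+\sqrt{q+\log M}$,*
$$2\eta^*(N,K,\delta)\ge\frac{r_K^2\,s}{\sqrt N+2s}-\log M .$$

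**Minimax bounds** Define
$$\rho(a,t)=\begin{cases}\frac12(\sqrt a+\sqrt t)^2,&t\le a,\\ 2\sqrt{at},&t\ge a.\end{cases}$$

**Theorem 4.** *Let $K\ge1$ and $0<\delta\le1/100$. Set $t=\log(2/\delta)$ and $a=K^2/N$.*

*(i) If $N\ge64(K+t)$, then*
$$c\,(a+\sqrt{at})\le\eta^*(N,K,\delta)\le100\,(a+\sqrt{at}).$$

*(ii) For $0<\eta\le c'K$, the least $N$ with $\eta^*(N,K,\delta)\le\eta$ is*
$$\Theta\big(K^2/\eta+K^2t/\eta^2\big).$$

*(iii) Along any sequence with $K\to\infty$, $(K+t)/N\to0$ and $a+t\to\infty$,*
$$\eta^*(N,K,\delta)=(1+o(1))\,\rho(a,t).$$

*The upper bounds in (i) and (ii) are attained by $\hat Z$, and the one in (iii) by a deterministic multiple of $\hat Z$. The lower bounds hold already for indicators, zero mean and diagonal $\Sigma$.*

Part (iii) shows two regimes. When $t\ge a$, the error is asymptotically $2K\sqrt{t/N}$ and the hard instance has $M=1$. No event in any dimension is then asymptotically harder than the tail of a single Gaussian with unknown variance. When $t\ll a$, the error is asymptotically $K^2/(2N)$, and the hard instance hides the relevant variance among exponentially many coordinates.

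At fixed confidence, order $\log^2(1/p)$ samples are thus needed to learn $p$ within a constant factor. Order $\log(1/p)$ samples are needed to learn $\log p$ to a small constant relative error.

### 4.3 Posterior sampling and random subspaces

The posterior is $\pi(dx)=L(x)\,\mathcal N(\mu,\Sigma)(dx)/Z$. For an indicator, it is the distribution of the inputs that cause the event. The next result also allows unbounded likelihoods.

**Corollary 5.** *Let $L\ge0$ be any Borel function with $0<Z<\infty$. Let $D\ge0$ and suppose $\beta=\pi(L>e^DZ)\le\frac12$. Then*
$$\mathbb E\big|\hat Z/Z-1\big|\le2\beta+4(D+4)/\sqrt N,$$
*and the law of the output of SAMPLE, averaged over the data, is within total variation distance $\beta+2(D+4)/\sqrt N$ of $\pi$.*

*For large $K$, sampling within distance $1/4$ for all $L\le1$ with $Z\ge e^{-K}$ has sample complexity $\Theta(K^2)$.*

The corresponding guarantee for reweighting the samples requires $N$ exponential in $D$ [4].

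**Corollary 6.** *Let $A\subset S^{d-1}$ be a Borel set of normalized measure $Z$. Let $H$ be a uniformly random subspace of dimension $N$, where $2\le N\le d$. Then Lemma 1 and Theorem 2 hold with $\hat Z$ replaced by the normalized measure of $A\cap H$ in $S^{d-1}\cap H$.*

Taking $K$ and $t$ to be small multiples of $N^{1/3}$ recovers the theorem of [12] quoted in Sec. 2. The corollary allows both to be small multiples of $N$.

## 5 Examples

**The plug-in Gaussian** Fix $N$ and $K>0$. Take $\mu=0$ and $\Sigma=I$, and choose $R_d$ so that the event $\{|x|^2>R_d\}$ has probability $e^{-K}$. As $d\to\infty$, we have $R_d/d\to1$, and the Gram matrix of the samples divided by $d$ tends to the identity.

A draw from $\mathcal N(\hat\mu,\hat\Sigma)$ has the form $\sum_iv_iX_i$ with $|v|^2=1/N+\chi^2_{N-1}/(N-1)$. The plug-in estimate therefore converges in probability to $\Pr[|v|^2>1]$. This limit does not depend on $K$ and is close to $1/2$ for large $N$. So the plug-in estimate has no dimension-free guarantee.

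**Comparing many designs** Suppose $m$ designs are fixed in advance, with failure probabilities $Z_j\in[e^{-K},e^{-1}]$. Let $t=\log(2m/\delta)$ and $N\ge64(K+t)$. Apply (1) to each design with its own exponent $\log(1/Z_j)$. With probability at least $1-\delta$,
$$\max_j\left|\frac{\log\hat Z_j}{\log Z_j}-1\right|\le\frac{100K}{N}+25\sqrt{\frac{t}{N}}.$$
One dataset of size $O(K+\log(m/\delta))$ therefore estimates all the failure exponents to any fixed relative accuracy.

## 6 Conclusion

We determined the sample complexity of estimating a rare-event probability under an unknown Gaussian, and the asymptotic constant in the minimax error. The answer is polynomial in $\log(1/p)$ and independent of the dimension. It is attained by an unbiased function of the sample mean and covariance, rescaled by a deterministic factor for the sharp constant.

## A Discussions

### A.1 Connections to empirical Bayes

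Empirical Bayes usually fits a prior and then treats it as true. With $N\ll d$, the first example in Sec. 5 shows that this can fail badly. Following [1], we estimate the Bayesian quantity itself without bias and certify it by a frequentist bound. The result is accurate for each likelihood fixed in advance, even though the prior has not been learned.

### A.2 Caveats and future directions

**Assumptions** The guarantees use exact Gaussianity, which is what permits extrapolation beyond the observed samples. They also require $L$ to be chosen independently of the data, or from a fixed finite family as in Sec. 5.

**Computation** The integral defining $\hat Z$ needs no further data. Evaluating it by plain Monte Carlo can still take about $1/Z$ calls to $L$. Doing it efficiently is a rare-event problem with a known input distribution, which we do not address.

**Constants** When $a$ and $t$ are both bounded, or when $K+t$ is proportional to $N$, we determine the minimax error only up to a constant factor.

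## B Proofs for Section 4.1

Write $X_i=\mu+\Sigma^{1/2}G_i$ with $G_i$ standard normal. Since $\sum_iu_i=1$, we have $x(u)=\mu+\Sigma^{1/2}\sum_iu_iG_i$. Replacing $L$ by $L(\mu+\Sigma^{1/2}\,\cdot\,)$, we may assume $\mu=0$ and $\Sigma=I$.

Fix $b,\alpha,\lambda$ as in Lemma 1, and define the increasing function
$$w(s)=\frac{4+2\log(1+s/b)}{N},\qquad s\ge0 .$$
The first lemma limits how strongly a weight function on $\mathcal U$ can favor one direction.

**Lemma 7.** *For every measurable $g:\mathcal U\to(0,1]$ and every $Q\in\mathbb R^{d\times N}$ with $|Q|=1$,*
$$\int\frac{g(u)\,|Qu|^2}{w(g(u))}\,\nu(du)\le b+\int g\,d\nu .$$

*Proof.* Expanding along the rows of $Q$ shows that $|Qu|^2$ is a convex combination of terms $\langle e,u\rangle^2$ with $|e|=1$. It suffices to treat one such term.

Choose a unit vector $e'\in\mathbf 1^\perp$ such that $e$ lies in the span of $\mathbf 1$ and $e'$. Projecting $u$ onto this span gives
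$$N\langle e,u\rangle^2\le1+\zeta^2,\qquad \zeta=\sqrt{N-1}\,\langle e',\theta\rangle .$$
For $y\ge0$, define
$$\psi(y)=\sup_{z>0}\ z\Big(\frac{1+y}{4+2\log(1+z)}-1\Big).$$
Taking $z=g(u)/b$ gives
$$\frac{g(u)\langle e,u\rangle^2}{w(g(u))}\le g(u)+b\,\psi(\zeta^2).$$
It remains to show that $\mathbb E\psi(\zeta^2)\le1$.

Let $\ell=4+2\log(1+z)$ and $\Delta=1+y-\ell$. The expression in the supremum equals $z\Delta/\ell$, so for an upper bound we may assume $\Delta>0$. We have
$$z\le e^{(\ell-4)/2}=e^{(y-3-\Delta)/2},\qquad \frac1\ell=\frac{1+\Delta/\ell}{1+y}\le\frac{1+\Delta/4}{1+y}.$$
Since $(\Delta+\Delta^2/4)e^{-\Delta/2}\le2/e+4/e^2<1.3$, it follows that
$$\psi(y)\le1.3\,e^{-3/2}\,\frac{e^{y/2}}{1+y}.$$

Let $R^2\sim\chi^2_{N-1}$ be independent of $\theta$, with $R\ge 0$. Then $G=R\langle e',\theta\rangle$ is standard normal and $\mathbb E[G^2\mid\theta]=\zeta^2$. The function $\psi$ is convex, being a supremum of affine functions. By Jensen's inequality,
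$$\mathbb E\psi(\zeta^2)\le\mathbb E\psi(G^2)\le\frac{1.3\,e^{-3/2}}{\sqrt{2\pi}}\int_{\mathbb R}\frac{dx}{1+x^2}<1.\qquad\square$$

We next construct a transformation whose curvature matches $w$.

**Lemma 8.** *There is a continuous increasing bijection $\varphi:[0,1]\to[0,1]$ that is $C^2$ on $(0,1]$ and satisfies*
$$\varphi''=(1-\lambda)\,\frac{w(\varphi)\,(\varphi')^2}{\varphi}.\tag{2}$$
*If $\lambda<0$, then $\varphi(m)\le m$ for all $m$, and $\varphi(Z)\ge Ze^{(\lambda-1)\alpha}$. If $\lambda>1$, both inequalities are reversed.*

*Proof.* Define
$$J(s)=\int_s^1\frac{w(v)}{v}\,dv,\qquad f(s)=\frac{\int_0^se^{(1-\lambda)J(v)}\,dv}{\int_0^1e^{(1-\lambda)J(v)}\,dv}.$$

We first check that the integrals defining $f$ are finite. This is clear for $\lambda>1$. Let $\ell_b=\log(1/b)$. For $\lambda<0$, the hypothesis of Lemma 1 gives $(1-\lambda)\alpha\le\log(Z/b)\le\ell_b$. Hence
$$(1-\lambda)\,w(0)\le\frac{4\ell_b}{(\ell_b+3)^2}\le\frac13 .$$
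Since $J(v)=w(0)\log(1/v)+O(1)$ as $v\to0$, the integrals converge.

Let $\varphi=f^{-1}$. We have $f''(s)=-(1-\lambda)w(s)f'(s)/s$, which gives (2). Thus $\varphi$ is convex for $\lambda<0$ and concave for $\lambda>1$. Since it fixes 0 and 1, the comparison of $\varphi(m)$ with $m$ follows.

For $s\ge b$, using $\log(1+v/b)\le1+\log(v/b)$ for $v\ge b$,
$$J(s)\le J(b)\le\frac2N\int_0^{\ell_b}(3+y)\,dy\le\alpha .$$
Because $w$ is increasing, $J(sv)\le J(s)+J(v)$ for $s,v\in(0,1]$. The numerator of $f(s)$ equals $s\int_0^1e^{(1-\lambda)J(sv)}\,dv$. Therefore, for $s\in[b,1]$,
$$f(s)\le se^{(1-\lambda)\alpha}\ \text{ if }\lambda<0,\qquad f(s)\ge se^{(1-\lambda)\alpha}\ \text{ if }\lambda>1 .$$

If $\lambda<0$, take $s=Ze^{(\lambda-1)\alpha}\in[b,1]$. Then $f(s)\le Z$, so $\varphi(Z)\ge s$. If $\lambda>1$, take $s=\varphi(Z)\ge Z\ge b$. Then $Z\ge\varphi(Z)e^{(1-\lambda)\alpha}$. $\square$

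**Lemma 9.** *With this $\varphi$,*
$$\mathbb E\Big(b+\int\varphi\big(L(x(u))\big)\,\nu(du)\Big)^\lambda\le\big(b+\varphi(Z)\big)^\lambda .$$

*Proof.* Keep $\varphi$ fixed. The argument uses only (2), so it applies to any function into $[0,1]$, with $Z$ denoting that function's mean. Both sides are continuous under uniform convergence of $L$. We may therefore assume that $L$ is bounded below by a positive constant.

Let $(B_\tau)_{0\le\tau\le1}$ be a $d\times N$ matrix of independent standard Brownian motions, and take the columns of $B_1$ as the data. For $u\in\mathcal U$, the process $B_\tau u$ is a standard Brownian motion in $\mathbb R^d$, because $|u|=1$. With $G$ standard normal in $\mathbb R^d$, set
$$F_\tau(x)=\mathbb E\,L(x+\sqrt{1-\tau}\,G),\qquad m_\tau(u)=F_\tau(B_\tau u).$$
Then $m_\tau(u)$ is a martingale from $m_0(u)=Z$ to $m_1(u)=L(x(u))$. For $\tau<1$, define
$$g_\tau(u)=\varphi(m_\tau(u)),\qquad V_\tau(u)=\varphi'(m_\tau(u))\,\nabla F_\tau(B_\tau u),\qquad T_\tau=b+\int g_\tau\,d\nu .$$

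On any interval $[0,\tau_1]$ with $\tau_1<1$, these quantities are bounded and $g_\tau$ is bounded away from zero. Itô's formula, Eq. (2) and the stochastic Fubini theorem give
$$dT_\tau=\langle R_\tau,dB_\tau\rangle+\tfrac12(1-\lambda)\,\mathcal E_\tau\,d\tau,$$
where
$$R_\tau=\int V_\tau(u)\,u^{\mathsf T}\,\nu(du),\qquad \mathcal E_\tau=\int\frac{w(g_\tau)\,|V_\tau|^2}{g_\tau}\,d\nu .$$

For any $Q$ with $|Q|=1$, the Cauchy–Schwarz inequality and Lemma 7 give
$$\langle Q,R_\tau\rangle^2=\Big(\int\langle V_\tau(u),Qu\rangle\,\nu(du)\Big)^2\le \mathcal E_\tau\int\frac{g_\tau|Qu|^2}{w(g_\tau)}\,d\nu\le \mathcal E_\tau T_\tau .$$
Hence $|R_\tau|^2\le \mathcal E_\tau T_\tau$. By Itô's formula again, the drift of $T_\tau^\lambda$ is
$$\tfrac12\lambda(\lambda-1)\,T_\tau^{\lambda-2}\big(|R_\tau|^2-\mathcal E_\tau T_\tau\big).$$
This is nonpositive because $\lambda(\lambda-1)>0$. The stochastic integral has a bounded integrand, since $T_\tau\in[b,b+1]$. So
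$$\mathbb E\,T_{\tau_1}^\lambda\le T_0^\lambda=(b+\varphi(Z))^\lambda .$$

Finally, $\mathbb E|m_{\tau_1}(u)-m_1(u)|$ does not depend on $u$, and it tends to zero as $\tau_1\to1$ by martingale convergence. The function $\varphi$ is Lipschitz on the range of these martingales. Thus $T_{\tau_1}$ converges in probability to $b+\int\varphi(L(x(u)))\,\nu(du)$. Bounded convergence completes the proof. $\square$

**Proof of Lemma 1.** By Lemma 8, $\hat Z\ge\int\varphi(L(x(u)))\,\nu(du)$ when $\lambda<0$, and the reverse holds when $\lambda>1$. In both cases,
$$(b+\hat Z)^\lambda\le\Big(b+\int\varphi\big(L(x(u))\big)\,\nu(du)\Big)^\lambda .$$
Lemma 8 also gives $(b+\varphi(Z))^\lambda\le(b+Ze^{(\lambda-1)\alpha})^\lambda$ in both cases. Now apply Lemma 9. $\square$

**Proof of Theorem 2.** Take $b=e^{3-\kappa}$, so that the two definitions of $\alpha$ agree. Let $h=\sqrt{\alpha t}$. The hypothesis says that $\alpha+2h\le\varepsilon\kappa$. Therefore
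$$b=\varepsilon e^{-K}e^{-\varepsilon\kappa}\le\varepsilon Ze^{-\alpha-2h}.\tag{3}$$

For the lower tail, take $\lambda=-\sqrt{t/\alpha}$ and $s=Ze^{(\lambda-1)\alpha}=Ze^{-\alpha-h}$. By (3), $b\le\varepsilon se^{-h}$, so Lemma 1 applies. By Markov's inequality, with probability at least $1-e^{-t}$,
$$b+\hat Z\ge e^{t/\lambda}(b+s)=e^{-h}(b+s).$$
On this event,
$$\hat Z\ge se^{-h}-b(1-e^{-h})\ge se^{-h}\big(1-\varepsilon+\varepsilon e^{-h}\big)\ge se^{-(1+\varepsilon)h}.$$
The last step uses convexity of the exponential. This is the first claim.

For the upper tail with $t\le\alpha$, use $\mathbb E\hat Z=Z$ and Markov's inequality. For $t>\alpha$, take $\lambda=\sqrt{t/\alpha}>1$ and $s=Ze^{h-\alpha}\ge Z$. Then $b\le\varepsilon Z\le\varepsilon s$. With probability at least $1-e^{-t}$ we have $b+\hat Z\le e^h(b+s)$, and hence
$$\hat Z\le se^h\big(1+\varepsilon(1-e^{-h})\big)\le se^{(1+\varepsilon)h}.$$

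For (1), take $\varepsilon=\frac12$. Then $\kappa\le10K$, so $\kappa/N\le\frac14$ and $2\sqrt{t/N}\le\frac14$. Both deviations are at most $\alpha+\frac52\sqrt{\alpha t}$, and $\alpha\le100K^2/N$. $\square$

## C Proofs for Section 4.2

We use the standard fact that $\bar\Phi(r)e^{r^2/2}$ is decreasing. It implies that, for $r,y>0$,
$$\log\frac{\bar\Phi(r/\sqrt{1+y})}{\bar\Phi(r)}\ge\frac{r^2y}{2(1+y)}.\tag{4}$$

**Proof of Lemma 3.** The case $s=0$ is trivial. Let $d=M$, $\mu=0$ and $y=2s/\sqrt N$. Set $\Sigma_0=I$ and $\Sigma_j=I+y\,e_je_j^{\mathsf T}$ for $1\le j\le M$.

Consider the event $\{\max_ix_i>r\}$. Choose $r$ so that its probability under $\Sigma_0$ is $Z_0=e^{-K}$. Then $\bar\Phi(r)\le Z_0\le M\bar\Phi(r)$, and in particular $r\ge r_K>0$. Under each $\Sigma_j$ with $j\ge1$, the event has the same probability $Z_1$. We have $Z_1\ge Z_0$ and $Z_1\ge\bar\Phi(r/\sqrt{1+y})$. By (4),
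$$\log\frac{Z_1}{Z_0}\ge\frac{r_K^2\,s}{\sqrt N+2s}-\log M .$$

Let $P_j$ be the law of the dataset under $\Sigma_j$, and let $\bar P=M^{-1}\sum_{j\ge1}P_j$. Suppose an estimator achieves an error $\eta<\frac12\log(Z_1/Z_0)$ with confidence $1-\delta$ on all these instances. Thresholding it at $\sqrt{Z_0Z_1}$ tests $P_0$ against $\bar P$ with both error probabilities at most $\delta$. Hence
$$\int\min(dP_0,d\bar P)\le2\delta.\tag{5}$$

Let $\Lambda_j=dP_j/dP_0$ and $\bar\Lambda=M^{-1}\sum_{j\ge1}\Lambda_j$. By symmetry, the left side of (5) equals $\mathbb E_{P_1}\min(1,1/\bar\Lambda)$. Under $P_1$, the variables $\Lambda_2,\dots,\Lambda_M$ have mean one and are independent of $\Lambda_1$. Their sum is at most $2M$ with probability at least $\frac12$. If also $\Lambda_1\le M$, then $\bar\Lambda\le3$. So the left side of (5) is at least $\frac16P_1[\Lambda_1\le M]$.

Under $P_1$, there is a variable $\chi\sim\chi^2_N$ such that
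$$\log\Lambda_1=\frac y2\chi-\frac N2\log(1+y)\le\frac{s(\chi-N)}{\sqrt N}+s^2,$$
where we used $\log(1+y)\ge y-y^2/2$. When $\chi\le N-2\sqrt{Nq}$, the right side is at most $s^2-2s\sqrt q=\log M$. Thus $P_1[\Lambda_1\le M]>12\delta$, which contradicts (5). $\square$

Call $q$ *admissible* if it satisfies the hypothesis of Lemma 3.

**Lemma 10.** *Let $\delta\le1/100$, $t=\log(2/\delta)$ and $N\ge64t$. Then $q=0$ and $q=c_2t$ are admissible, for a universal constant $c_2\in(0,\frac14]$. If $t\to\infty$ and $t/N\to0$, then $q=(1-\varepsilon)t$ is eventually admissible for each fixed $\varepsilon\in(0,1)$.*

*Proof.* Let $Y=1-\chi^2_N/N$. Admissibility means $\Pr[Y\ge2\sqrt{q/N}\,]>24e^{-t}$. The median of a chi-squared variable is below its mean, so $\Pr[Y\ge0]\ge\frac12>12\delta$. Hence $q=0$ is admissible.

With $k=N/2$, the density of $Y$ is
$$p(z)=\frac{k^ke^{-k}}{\Gamma(k)}(1-z)^{k-1}e^{kz}.$$
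Use Stirling's formula and $0\le-z-\log(1-z)\le z^2/(2(1-z))$. For $0\le z\le\frac12$, these give
$$c\sqrt N\exp\Big(-\frac{Nz^2}{4(1-z)}\Big)\le p(z)\le C\sqrt N .$$
For $q\le t$, we have $z_1=(2\sqrt q+1)/\sqrt N\le\frac38$. Integrating over $[2\sqrt{q/N},z_1]$ gives
$$\Pr\big[Y\ge2\sqrt{q/N}\,\big]\ge c\exp\Big(-\frac{(\sqrt q+1/2)^2}{1-z_1}\Big).$$
This proves the asymptotic claim. It also shows that $q=t/4$ is admissible for all $t$ above a universal constant $t_0$.

For $t\le t_0$, the upper bound on the density gives $\Pr[Y\ge2\sqrt{q/N}\,]\ge\frac12-2C\sqrt q$. This exceeds $12\delta$ for $q=c_2t$ when $c_2$ is small enough. Decreasing $q$ preserves admissibility, so one $c_2$ works for all $t$. $\square$

**Proof of Theorem 4.**

*(i)* The upper bound is (1). For the lower bound, first apply Lemma 3 with $M=1$ and $q=c_2t$. Here $s=2\sqrt{c_2t}\le\sqrt N$, so
$$2\eta^*\ge\frac{c_1Ks}{3\sqrt N}=\frac{2c_1\sqrt{c_2}}{3}\sqrt{at}.$$

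Let $a'=c_1^2a/36$. If $a'<2$, then $a\le C\sqrt{at}$ and we are done. Otherwise take $q=0$ and $M=\lfloor e^{a'}\rfloor$. Then $s^2=\log M\in[a'/2,a']$ and $s\le\sqrt a\le\sqrt N$. Lemma 3 gives
$$2\eta^*\ge\frac{c_1}{3}\sqrt a\,s-s^2=2\sqrt{a'}\,s-s^2\ge s^2\ge\frac{a'}2 .$$
The two bounds together prove (i).

*(ii)* For $\eta\le K$, any $N\ge C(K^2/\eta+K^2t/\eta^2)$ satisfies the hypothesis of (i) and gives $\eta^*\le\eta$.

For the converse, note that $\eta^*$ is nonincreasing in $N$, since samples can be discarded. At $N_0=\lceil64(K+t)\rceil$,
$$a+\sqrt{at}\ge\frac K{65}\Big(\frac K{K+t}+\sqrt{\frac t{K+t}}\Big)\ge\frac K{65}.$$
So if $c'$ is small enough, $\eta^*\le\eta\le c'K$ forces $N>N_0$. Part (i) then gives $a\le\eta/c$ and $\sqrt{at}\le\eta/c$. These are the two required lower bounds on $N$.

*(iii)* The function $\rho$ is nondecreasing in each argument and homogeneous of degree one. Fix $\varepsilon\in(0,\frac12]$.

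For the upper bound, Theorem 2 eventually applies, with $\alpha=(1+o(1))\,a/(1-\varepsilon)^2$. With probability at least $1-\delta$, it places $\log(\hat Z/Z)$ in a deterministic interval of half-length at most $(1+\varepsilon/2)\rho(\alpha,t)$. Subtracting the midpoint of this interval from $\log\hat Z$ gives
$$\limsup\frac{\eta^*}{\rho(a,t)}\le\frac{1+\varepsilon/2}{(1-\varepsilon)^2}.$$

For the lower bound, we may pass to a subsequence along which either $t\to\infty$, or $t$ is bounded and $a\to\infty$. Take $q=(1-\varepsilon)t$ in the first case and $q=0$ in the second. Lemma 10 shows that $q$ is eventually admissible. In both cases,
$$\max(a,q)\to\infty,\qquad \rho(a,q)\ge(1-\varepsilon-o(1))\,\rho(a,t).$$

Take $M=\lfloor e^{(a-q)_+}\rfloor$. Then $q+\log M=\max(a,q)-O(1)$, so
$$s=(1+o(1))\big(\sqrt q+\sqrt{\max(a,q)}\big).$$
Also $s/\sqrt N\to0$, because $\sqrt{a/N}=K/N\to0$ and $q/N\to0$. Since $r_K^2=(2+o(1))K$, Lemma 3 yields
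$$2\eta^*\ge(2-o(1))\sqrt a\,\big(\sqrt q+\sqrt{\max(a,q)}\big)-(a-q)_+ .$$
Without the $o(1)$, the right side equals $(\sqrt a+\sqrt q)^2$ for $q\le a$ and $4\sqrt{aq}$ for $q\ge a$. In both cases this is $2\rho(a,q)$. The factor multiplying $o(1)$ is at most $2\rho(a,q)$. Hence $\liminf\eta^*/\rho(a,t)\ge1-\varepsilon$. Letting $\varepsilon\to0$ in both bounds completes the proof. $\square$

## D Proofs for Section 4.3

**Proof of Corollary 5.** First let $L\le1$. Apply Lemma 1 with $\lambda=2$ and $b=Z$. When $\alpha=(3+\log(1/Z))^2/N$ is at most 1, this gives
$$\operatorname{Var}(\hat Z/Z)\le(1+e^\alpha)^2-4\le10\alpha.\tag{6}$$

Now let $L\ge0$ be general. We may assume $(D+4)^2\le N$, since $\mathbb E|\hat Z/Z-1|\le2$ always holds. Split $L=L_1+L_2$ with $L_1=\min(L,e^DZ)$.

We have $\mathbb EL_2\le\beta Z$. By unbiasedness, $L_2$ contributes at most $2\beta Z$ to $\mathbb E|\hat Z-Z|$. The function $L_1/(e^DZ)$ takes values in $[0,1]$ and has mean at least $(1-\beta)e^{-D}\ge e^{-D-1}$. By (6), $L_1$ contributes at most $\sqrt{10}\,(D+4)Z/\sqrt N$. This proves the first claim.

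Let $\hat\pi$ be the law of the output of SAMPLE given the data. For any Borel set $A$, unbiasedness applied to $L\mathbf 1_A$ gives $\mathbb E[\hat Z\hat\pi(A)]=Z\pi(A)$. Since $1-\hat Z/Z$ has mean zero,
$$\big|\mathbb E\hat\pi(A)-\pi(A)\big|=\Big|\mathbb E\big[(1-\hat Z/Z)(\hat\pi(A)-\tfrac12)\big]\Big|\le\tfrac12\,\mathbb E\big|\hat Z/Z-1\big|.$$
This proves the total variation bound. If $L\le1$ and $Z\ge e^{-K}$, we may take $D=K$ and $\beta=0$, so $O(K^2)$ samples suffice.

For necessity, take $d=2$, $\mu=0$ and the event $\{\max(x_1,x_2)>r_K\}$. Let $y=12/r_K^2$, which is at most 1 for large $K$. Compare the covariances $\operatorname{diag}(1+y,1)$ and $\operatorname{diag}(1,1+y)$. The event has probability at least $e^{-K}$ under both.

By (4), the coordinate with the larger variance is at least $e^3>20$ times as likely to exceed $r_K$ as the other. The posterior probability of $\{x_1>r_K\}$ is therefore at least $20/21$ in the first model and at most $1/20$ in the second. If a sampler is within distance $1/4$ in both models, its two output laws are at distance at least $0.4$. The two laws of the dataset must then be at distance at least $0.4$ as well.

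The Kullback–Leibler divergence between these two laws is $Ny^2/(2(1+y))$. Pinsker's inequality gives $N\ge0.64/y^2\ge cK^2$. $\square$

**Proof of Corollary 6.** Take $\mu=0$, $\Sigma=I$ and $L(x)=\mathbf 1_A(x/|x|)$, with $L(0)=0$. The span $H$ of $X_1,\dots,X_N$ is a uniformly random $N$-dimensional subspace.

Given $H$, the law of the data is invariant under orthogonal maps of $H$. So for each $u$, the direction of $x(u)$ is conditionally uniform on $S^{d-1}\cap H$. The normalized measure of $A\cap H$ therefore equals $\mathbb E[\hat Z\mid H]$.

This variable has mean $Z$. The map $z\mapsto(b+z)^\lambda$ is convex for $\lambda\notin[0,1]$, so by Jensen's inequality the variable also satisfies Lemma 1. The proof of Theorem 2 used only these two properties and nonnegativity. $\square$
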